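# Sharp penalty schedules for the hierarchical augmented Lagrangian method with any number of priority levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safety constraints of an imitation-learning problem may contradict each other. The hierarchical augmented Lagrangian method ranks them by giving each block its own penalty sequence. For two blocks, it has been claimed to converge to the lexicographic closest-feasible solution whenever the ratio of the penalties tends to zero. We refute this claim with a problem in two variables and determine how far apart the penalties must be. For any number of levels, regular penalty schedules and a Hölder error bound of exponent $\theta$, the threshold is $T_{j+1}\approx T_j^{\theta/2}$, where $T_j$ is the cumulative penalty of level $j$. Below it, the last iterate converges and each residual has error $o(T_j^{-1/2})$. Above it, the method can fail. No level needs to be feasible, and no Lagrange multiplier needs to exist. As a consequence, a regular schedule solves every convex semialgebraic problem if and only if $\log T_{j+1}/\log T_j\to0$ for all $j$.

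## I. INTRODUCTION

In imitation learning (IL), a policy $u$ is fitted to demonstrations by minimizing a function $f$, usually a cloning loss plus a regularizer. Demonstrations alone do not make a policy safe, so one adds constraints. We sort them into $m$ blocks, block $1$ being the most important:

$$\underset{u\in\mathcal D}{\text{minimize}}\ \ f(u)\qquad\text{s.t.}\quad C_j(u)\in\mathcal K_j,\quad j=1,\dots,m.\tag{1}$$

The blocks may be incompatible, as when avoiding a pedestrian requires exceeding an acceleration limit. One then minimizes the violations in order of priority, and the objective last:

$$\underset{u\in\mathcal D_m}{\text{minimize}}\ \ f(u),\qquad \mathcal D_0=\mathcal D,\quad \mathcal D_j=\underset{u\in\mathcal D_{j-1}}{\operatorname{argmin}}\ \operatorname{dist}(C_j(u),\mathcal K_j).\tag{2}$$

Here $\mathcal D$ and the $\mathcal K_j$ are nonempty closed convex subsets of real Hilbert spaces, and $f:\mathcal D\to\mathbb R$ is convex and lower semicontinuous. Write $C=(C_1,\dots,C_m)$ and $\mathcal K=\prod_j\mathcal K_j$. Every problem in this paper satisfies the following.

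- **(S1)** The graph $\mathcal G=\{(u,s):u\in\mathcal D,\ s\in C(u)-\mathcal K\}$ is closed and convex.
- **(S2)** The sets $\{u\in\mathcal D: f(u)\le t,\ \operatorname{dist}(C(u),\mathcal K)\le t\}$ are bounded.
- **(S3)** $\mathcal D_m$ is nonempty.

Condition (S2) holds whenever $f$ is level bounded. Without (S3), problem (2) has no solution.

### A. Related Works

The augmented Lagrangian method is a proximal point method on the dual [2]. Its behavior on infeasible problems with a single penalty was described in [3] for quadratic programs and in [4], [5] for convex programs. In particular, [5] proves that the residuals approach the least violation at rate $O(T^{-1/2})$, where $T$ is the sum of the penalties. That proof combines an energy inequality with near-monotonicity of the residual norm, and we start from the same two tools.

Andrews, Carpentier and Sathya [1] introduced the hierarchical inexact augmented Lagrangian method (IALM) studied here. Their Theorem 2 concerns $m=2$ with a feasible first block. It asserts convergence to (2) for all nonsummable penalties whose ratio tends to zero. The argument transfers the analysis of [5] to a weighted metric. That metric changes at every step and its condition number diverges, and Section III shows that the assertion is false.

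Yamakawa, Yamanaka and Yamashita [6] treat two levels of affine equalities in finite dimension with a different algorithm. It computes an approximate shift of the constraints from an auxiliary problem at every iteration. Under assumptions that include Slater's condition for the shifted problem, they prove that accumulation points are hierarchically optimal.

Primal methods for hierarchical minimization give the less important objectives vanishing weights [7], [8], [9], [10]. The need for a quantitative separation of scales is well known there, notably through the summability conditions of Cabot [7] and of Attouch and Czarnecki [8]. Steps 2 and 3 of our proof are a dual version of that idea. They use a Hölder error bound to limit what one level can gain at the expense of another, as in [9], [11]. These works do not cover multiplier iterations in a degenerating metric.

### B. Contribution

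We prove last-iterate convergence of the algorithm of [1] for any number of levels, with no feasibility assumption and with a rate at every level (Theorem 3). The separation exponent in the theorem is optimal. This lets us characterize the regular schedules that work for all semialgebraic problems (Corollary 4). One of them is given by a simple recursion and requires no knowledge of the problem.

We use two hypotheses absent from [1]: regularity of the schedule and an error bound. We show that neither can be deleted. The main new step in the proof is an estimate on short windows of iterations, which separates the energy spent by one level from that spent by the less important ones.

## II. THE IALM ALGORITHM WITH $m$ PRIORITY LEVELS

Given penalties $\gamma_{j,k}>0$, the augmented Lagrangian at iteration $k$ is

$$L_k(u,y)=f(u)+\sum_{j=1}^m\frac{\gamma_{j,k}}2\operatorname{dist}\Big(C_j(u)+\frac{y_j}{\gamma_{j,k}},\ \mathcal K_j\Big)^2 .$$

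**Algorithm 1 (Hierarchical IALM).** Choose $y^0$ and errors $\varepsilon_k\ge0$. For $k=1,2,\dots$:

1. Find $u^k\in\mathcal D$ with $L_k(u^k,y^{k-1})\le\inf_{\mathcal D}L_k(\cdot,y^{k-1})+\varepsilon_k$.
2. For each $j$, set $s_j^k=C_j(u^k)-\operatorname{Proj}_{\mathcal K_j}\big(C_j(u^k)+y_j^{k-1}/\gamma_{j,k}\big)$.
3. For each $j$, set $y_j^k=y_j^{k-1}+\gamma_{j,k}s_j^k$.

For two cones this is the algorithm of [1], with $y=-\lambda$ and with their blocks $B$ and $A$ as levels $1$ and $2$. Define

$$T_{j,k}=\sum_{n=1}^k\gamma_{j,n},\qquad \alpha_{j,k}=\frac{\gamma_{j,k}}{T_{j,k}},\qquad \rho_{j,k}=\frac{\gamma_{j+1,k}}{\gamma_{j,k}}.$$

**Hypothesis 1.** The schedule is *regular*, meaning that (a)–(c) hold, and the errors satisfy (d).

- **(a)** For all $j$, $T_{j,k}\to\infty$ and $\log(\gamma_{j,k+1}/\gamma_{j,k})$ is bounded.
- **(b)** For $j<m$, $|\log(\rho_{j,k+1}/\rho_{j,k})|=O(\alpha_{j,k})$.
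- **(c)** For $j<m$, $\alpha_{j+1,k}=O(\alpha_{j,k})$, and $\alpha_{j,k}=O(T_{j,k}^{\delta}\alpha_{j+1,k})$ for every $\delta>0$.
- **(d)** $\sum_k\varepsilon_k\,(1/\alpha_{m,k}+T_{1,k}^\sigma)<\infty$ for some $\sigma>0$.

Every power schedule $\gamma_{j,k}=k^{a_j-1}$ with $a_j>0$ is regular, since $\alpha_{j,k}\sim a_j/k$. For a second family, take any first sequence satisfying (a) and any constants $\beta_j>0$, and set

$$\gamma_{j+1,k}=\beta_j\,\gamma_{j,k}/T_{j,k}.\tag{3}$$

Then $T_{j+1,k}=\beta_j\sum_{n\le k}\alpha_{j,n}$ diverges and is $O(\log T_{j,k})$. Also $\rho_{j,k}=\beta_j/T_{j,k}$ and $\alpha_{j+1,k}=\beta_j\alpha_{j,k}/T_{j+1,k}$, so (3) is regular. When $\gamma_{1,k}$ is constant or a power of $k$, the error conditions of [1] imply (d).

We next define the limiting residual $\bar s$ by induction on $j$. The set

$$\{s_j:(u,s)\in\mathcal G,\ s_i=\bar s_i\text{ for }i<j\}=\bigcup_{u\in\mathcal D_{j-1}}(C_j(u)-\mathcal K_j)$$

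is convex. By (S3) it has an element $\bar s_j$ of least norm, which is unique. Hence $\mathcal D_j=\{u\in\mathcal D:\bar s_i\in C_i(u)-\mathcal K_i\text{ for }i\le j\}$. In particular $\mathcal D_m$ is closed and convex, and by (S2) the optimal value $f^*$ of (2) is attained. Let

$$\mathcal E=\{(s,t):(u,s)\in\mathcal G\text{ and }f(u)\le t\text{ for some }u\},\qquad \mathcal E_j=\{(s,t)\in\mathcal E:s_{\le j}=\bar s_{\le j}\},$$

where $s_{\le j}=(s_1,\dots,s_j)$ and $\mathcal E_0=\mathcal E$.

**Hypothesis 2.** There are exponents $\theta_1,\dots,\theta_{m-1}\in(0,1]$ and constants $M,\kappa\ge 0$ such that, for $j<m$ and all $w=(s,t)\in\mathcal E$,

$$\operatorname{dist}(w,\mathcal E_j)\le M(1+\|w\|)^\kappa\,\|s_{\le j}-\bar s_{\le j}\|^{\theta_j}.\tag{4}$$

Nothing is required at level $m$. We say that a schedule *solves* a problem if, for every $y^0$ and all errors satisfying (d), every sequence $(u^k)$ produced by Algorithm 1 is bounded and all its weak cluster points solve (2).

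**Theorem 3.** Assume Hypothesis 1 and let

$$\ell_j=\limsup_{k\to\infty}\frac{\log T_{j+1,k}}{\log T_{j,k}}.$$

**(i)** If Hypothesis 2 holds and $\ell_j<\theta_j/2$ for all $j<m$, then the schedule solves the problem. Moreover $f(u^k)\to f^*$ and, for every $j\le m$,

$$\|s_j^k-\bar s_j\|=o\big(T_{j,k}^{-1/2}\big),\qquad \operatorname{dist}(C_j(u^k),\mathcal K_j)^2\le\|\bar s_j\|^2+o\big(T_{j,k}^{-1}\big).\tag{5}$$

If $\mathcal D$ is finite dimensional or $f$ is strongly convex, the distance from $u^k$ to the solution set of (2) tends to zero. If (4) also holds for $j=m$ with some exponent $\theta_m>0$, then $|f(u^k)-f^*|=O(T_{m,k}^{-c})$ for some $c>0$.

**(ii)** Let $\theta_1,\dots,\theta_{m-1}\in(0,1]$, and suppose $\ell_j>\theta_j/2$ for some $j$. Then there is a problem on a square in $\mathbb R^2$, with $f=\frac12\|\cdot\|^2$, that satisfies Hypothesis 2 with these exponents and that the schedule does not solve, even with exact minimization.

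*Proof.* Part (i) is proved in Appendix I. Part (ii) follows from Proposition 6 below. ∎

Call a problem *semialgebraic* if $\mathcal E$ is a semialgebraic subset of a finite-dimensional space. By the Tarski–Seidenberg theorem, this covers problems with semialgebraic data, such as quadratic, second-order cone, semidefinite and convex polynomial programs. It also covers kernel policies with a ridge regularizer, when the loss and constraints depend semialgebraically on the outputs at finitely many states. Indeed, restricting to the span of the corresponding kernel functions leaves $\mathcal E$ unchanged.

**Corollary 4.**

**(i)** A regular schedule solves every semialgebraic problem if and only if $\log T_{j+1,k}/\log T_{j,k}\to0$ for all $j<m$. In that case (5) and the rate for $f(u^k)$ both hold. In particular, (3) solves every semialgebraic problem.

**(ii)** Fix $\theta_1,\dots,\theta_{m-1}\in(0,1)$. The schedule $\gamma_{j,k}=k^{a_j-1}$, $a_j>0$, solves every problem satisfying Hypothesis 2 with these exponents if and only if $2a_{j+1}<\theta_ja_j$ for all $j<m$.

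*Proof.* We use the Łojasiewicz inequality in the following form [12, Theorem 2.6.6 and Proposition 2.6.2]. Let $\phi,\psi$ be continuous semialgebraic functions on a closed semialgebraic set, with $\psi=0$ wherever $\phi=0$. Then $|\psi(w)|^N\le M(1+\|w\|)^\kappa|\phi(w)|$ for some integer $N\ge1$ and some $M,\kappa$.

The set $\mathcal E$ is closed (Appendix I, Step 1). Taking $\phi=\|s_{\le j}-\bar s_{\le j}\|$ and $\psi=\operatorname{dist}(\cdot,\mathcal E_j)$ shows that a semialgebraic problem satisfies (4) for all $j\le m$. Sufficiency in both parts now follows from Theorem 3(i). Necessity follows from Proposition 6(a), with a rational $\theta<\min(1,2\ell_j)$ for part (i) and with $\theta=\theta_j$ for part (ii). ∎

**Remark 5.** The experiment of [1] uses $\gamma_{1,k}=15$ and $\gamma_{2,k}=5/k$, which is (3) with $\beta_1=5$. That choice is therefore valid for every convex semialgebraic problem, whereas $\gamma_{2,k}=5/k^{0.99}$ is not.

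## III. TOY EXAMPLES

The examples describe a single state with an action $u=(p,v)\in\mathbb R^2$. The objective $f(u)=\frac12\|u\|^2$ is a cloning loss for the expert action $0$. Level $j$ carries the constraint $p\le0$ and level $j+1$ carries a constraint $h(u)\le0$. All other levels are void, with $C_i=0$ and $\mathcal K_i=\{0\}$. Subproblems are solved exactly.

**Proposition 6.** Take any positive penalties with $T_{j,k}\to\infty$ and $T_{j+1,k}\to\infty$. In both cases below, $0$ is the only solution of (2).

**(a)** Let $\mathcal D=[0,1]^2$ and $h=1-p^\theta v^{1-\theta}$, with $0<\theta<1$. Hypothesis 2 holds with $\theta_j=\theta$ and any other exponents. If $u^k\to0$, then $T_{j+1,k}=o\big(T_{j,k}^{\theta/2}\big)$.

**(b)** Let $\mathcal D=[-1,1]^2$ and $h=1+\|u\|_q-p-v$, with $1<q\le2$. Hypothesis 2 holds with any exponents. If $u^k\to0$, then $T_{j+1,k}=o\big(T_{j,k}^{q/(q+1)}\big)$.

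The proof is in Appendix II. Theorem 3(ii) follows from (a) when $\theta_j<1$, and from (b) with $q$ close to $1$ when $\theta_j=1$.

For a concrete counterexample to [1, Theorem 2], take (b) with $m=2$ and $q=2$. The constraints are $p\le0$, which has priority and is strictly feasible, and $\|u\|\le p+v-1$. The domain is compact. The penalties $\gamma_{1,k}=1$ and $\gamma_{2,k}=k^{-1/3}$ are nonsummable and their ratio tends to zero, so all assumptions of that theorem hold. Since $T_{2,k}\sim\frac32T_{1,k}^{2/3}$, the iterates do not converge to the solution.

The next result, also proved in Appendix II, shows that neither the error bound nor the regularity of the schedule can be deleted.

**Proposition 7.** Let $m=2$.

**(a)** For every schedule with $T_{1,k},T_{2,k}\to\infty$, there is a problem on $[0,1]^2$ with continuous convex data that the schedule does not solve.

**(b)** There are a feasible semialgebraic problem and a schedule with $\gamma_{1,k}=1$ and with $\gamma_{2,k}\le1/k$ nonincreasing and nonsummable, for which the violation of the second constraint does not tend to zero.

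## IV. CONCLUSION

A vanishing ratio of penalties does not make the hierarchical IALM converge. For regular schedules, convergence is governed by the cumulative penalties, and the critical exponent between consecutive levels is half the exponent of the error bound. When that exponent is unknown, rule (3) works for every convex semialgebraic problem and any number of levels.

We have settled the boundary case $\ell_j=\theta_j/2$ for power schedules with $\theta_j<1$, but not in general. Nonconvex parameterizations, such as neural networks, are outside our analysis.

## APPENDIX I. PROOF OF THE MAIN THEOREM

We prove Theorem 3(i). For $B\ge0$, the notation $A\lesssim B$ means $A\le MB$ with $M$ independent of the iteration. The quantity $A$ may be negative. The exponent $c\in(0,\frac12)$ is decreased finitely many times in the course of the proof, while bounds involving $\delta$ hold for every $\delta>0$. We omit the index $k$ when it is the same throughout a formula, and write $b^\pm=\max(\pm b,0)$.

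The Abel–Dini theorem and comparison with an integral give

$$\sum_k\alpha_{j,k}=\infty,\qquad\sum_k\alpha_{j,k}T_{j,k}^{-c}<\infty,\qquad\sum_{n\le k}\gamma_{j,n}T_{j,n}^{-c}\lesssim T_{j,k}^{1-c}.\tag{6}$$

The assumption $\ell_j<\theta_j/2$ and Hypothesis 1(c) give

$$T_{j+1}\lesssim T_j^{\theta_j/2-c}\lesssim T_j,\qquad\quad \alpha_j\lesssim\alpha_i\lesssim T_i^\delta\alpha_j\quad(i\le j).\tag{7}$$

### Step 1: the iteration in the space of residuals

By (S1), (S2) and weak compactness, $\mathcal E$ is the closed epigraph of a proper convex function. This function has a continuous affine minorant, so

$$f^*-t\lesssim1+\|s-\bar s\|\quad\text{for }(s,t)\in\mathcal E.\tag{8}$$

The point $\bar w=(\bar s,f^*)$ lies in every $\mathcal E_j$. The least-norm property of $\bar s_j$ gives

$$\langle\bar s_j,s_j-\bar s_j\rangle\ge0\quad\text{for }(s,t)\in\mathcal E_{j-1}.\tag{9}$$

Let $\langle s,s'\rangle_k=\sum_j\gamma_{j,k}\langle s_j,s_j'\rangle$, with norm $\|\cdot\|_k$. By Hypothesis 1(a), consecutive norms are uniformly equivalent. Completing the square in $L_k$ shows that $w^k=(s^k,f(u^k))$ minimizes $t+\langle y^{k-1},s\rangle+\frac12\|s\|_k^2$ over $\mathcal E$ up to $\varepsilon_k$.

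For $w=(s,t)\in\mathcal E$, set

$$\Delta_k(w)=t-f(u^k)+\langle y^k,s-s^k\rangle.$$

Comparing $w^k$ with $w^k+\tau(w-w^k)$ gives

$$-\Delta_k(w)\le\frac{\varepsilon_k}\tau+\frac\tau2\|s-s^k\|_k^2\qquad(0<\tau\le1).\tag{10}$$

The multiplier update gives the identity

$$\langle s^k,s^k-s\rangle_k=\Delta_{k-1}(w)-\Delta_k(w)-\Delta_{k-1}(w^k)\qquad(k\ge2).\tag{11}$$

Its left side equals $\frac12(\|s^k-s\|_k^2+\|s^k\|_k^2-\|s\|_k^2)$. Take $w=w^{k-1}$, so that the first term on the right vanishes, and bound the other two by (10) with a small fixed $\tau$. This yields

$$\|s^k\|_k^2-\|s^{k-1}\|_k^2\lesssim\varepsilon_{k-1}+\varepsilon_k.\tag{12}$$

### Step 2: what a level can gain from the more important ones

Set $d^k=s^k-\bar s$ and $z_j^k=y_j^k-T_{j,k}\bar s_j$, so that $z_j^k=z_j^{k-1}+\gamma_{j,k}d_j^k$. We use the normalized quantities

$$x_j=\sqrt{T_j}\,\|d_j\|,\qquad b_j=T_j\langle\bar s_j,d_j\rangle,\qquad\zeta_j=\|z_j\|/\sqrt{T_j},$$

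$$X=1+\sum_jx_j,\qquad Z=1+\sum_j\zeta_j,\qquad R=1+\|w^k-\bar w\|.$$

They satisfy

$$\langle y_j,d_j\rangle=b_j+\langle z_j,d_j\rangle,\qquad|\langle z_j,d_j\rangle|\le\zeta_jx_j,\qquad\|d_{\le j}\|\lesssim XT_j^{-1/2}.\tag{13}$$

By (9), $b_1\ge0$. For $j<m$, the point $\bar w+(w^k-\bar w)/R$ lies in $\mathcal E$, within distance $1$ of $\bar w$. Apply (4) to this point and (9) to its projection on $\mathcal E_j$. We get $-\langle\bar s_{j+1},d_{j+1}\rangle/R\lesssim(\|d_{\le j}\|/R)^{\theta_j}$. By (7) and (13),

$$b_{j+1}^-\lesssim T_{j+1}T_j^{-\theta_j/2}R^{1-\theta_j}X^{\theta_j}\lesssim T_{j+1}^{-c}(R+X).$$

To bound $R$, write

$$f(u^k)-f^*=-\langle y^k,d^k\rangle-\Delta_k(\bar w).\tag{14}$$

Since $\|d^k\|_k^2\le X^2$, inequality (10) with $\tau=1/X$ gives $-\Delta_k(\bar w)\lesssim X$. Combining (8), (13) and (14), we obtain $R\lesssim ZX+T_m^{-c}(R+X)$. As $T_m\to\infty$, it follows that

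$$R\lesssim ZX,\qquad b_j^-\lesssim T_j^{-c}ZX\quad(1\le j\le m).\tag{15}$$

### Step 3: the total energy is finite

Let

$$e_k=\|d^k\|_k^2=\sum_j\alpha_jx_j^2,\qquad E_k=1+\sum_{n\le k}e_n,\qquad N_k=\sum_j\alpha_jb_j^-.$$

Cauchy–Schwarz gives $Z^2\lesssim E_k$. By (7), $\alpha_mX^2\lesssim\alpha_m+e_k$ and $\alpha_jT_j^{-c}\lesssim\alpha_mT_m^{-c/2}$. After decreasing $c$, (15) therefore gives

$$N_k\lesssim T_{m,k}^{-c}\,(\alpha_{m,k}E_k+e_k).\tag{16}$$

Sum (11) over the iterations $2,\dots,k$ with $w=\bar w$. The left side at iteration $n$ is $e_n+\sum_j\alpha_{j,n}b_{j,n}$. The right sides add up to $\Delta_1(\bar w)-\Delta_k(\bar w)-\sum_{n=2}^k\Delta_{n-1}(w^n)$. We have $\|s^n-s^{n-1}\|_{n-1}^2\lesssim e_n+e_{n-1}$ and $\sum_n\varepsilon_n<\infty$. So (10), with a small fixed $\tau$, bounds this total by $M+E_k/2$. Hence

$$\frac12E_k+\sum_{n\le k}\sum_j\alpha_{j,n}b_{j,n}^+\le M'+\sum_{n\le k}N_n .$$

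By (6) and (16), there is an $n_0$ such that $\sum_{n_0<n\le k}N_n\le E_k/4$ for all $k$. Thus $E_k$ is bounded, and $\sum_n\sum_j\alpha_{j,n}|b_{j,n}|<\infty$.

Now define $g_j^k=\|s_j^k\|^2-\|\bar s_j\|^2=(x_j^2+2b_j)/T_j$ and

$$P_k=\sum_j\alpha_j(x_j^2+2|b_j|),\qquad Q_k=\sum_j\gamma_{j,k}g_j^k=P_k-4N_k .$$

Note that $\sum_j\gamma_{j,k}|g_j^k|\le P_k$. From the above, (15) and (16),

$$\sum_kP_k<\infty,\qquad Z\lesssim1,\qquad R\lesssim X,\qquad b_j^-\lesssim T_j^{-c}X,\qquad P_k\le2Q_k+o(\alpha_{m,k}).\tag{17}$$

To pass from summability to the last iterate, we prove the following statements by induction on the level:

$$\textbf{(A}_j\textbf{)}\ \ P_k=o(\alpha_{j,k}),\qquad \textbf{(B}_j\textbf{)}\ \ \zeta_j+|b_j|\lesssim T_j^{-c},\qquad \textbf{(C}_j\textbf{)}\ \ \sum_kT_{j,k}^c\,\gamma_{j,k}\|d_j^k\|^2<\infty .$$

Fix $j\le m$ and suppose that Steps 4–6 have been carried out for all levels $i<j$. Step 4 proves (A$_j$). If $j<m$, Steps 5 and 6 then prove (B$_j$) and (C$_j$).

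### Step 4: the last iterate at level $j$

Let $W_{i,k}=\gamma_{i,k}/\alpha_{j,k}=T_{j,k}\gamma_{i,k}/\gamma_{j,k}$ and

$$H_k=Q_k/\alpha_{j,k}=\sum_iW_{i,k}\,g_i^k.$$

By Hypothesis 1(a), $\log(T_{j,k+1}/T_{j,k})\lesssim\alpha_{j,k}$, and $\alpha_{j,k+1}$ is comparable to $\alpha_{j,k}$. With Hypothesis 1(b) and (7), we get

$$|\log(W_{i,k+1}/W_{i,k})|\lesssim\alpha_{i,k}+\alpha_{j,k}\le 2.\tag{18}$$

Divide (12), at index $k+1$, by $\alpha_{j,k+1}$. Using (18), this gives

$$H_{k+1}-H_k\lesssim\sum_i\Big(1+\frac{\alpha_{i,k}}{\alpha_{j,k}}\Big)\gamma_{i,k}|g_i^k|+\frac{\varepsilon_k}{\alpha_{m,k}}+\frac{\varepsilon_{k+1}}{\alpha_{m,k+1}}.$$

The right side is summable in $k$:

- The terms with $i\ge j$ are $O(P_k)$.
- A term with $i<j$ is $O\big(T_i^\delta(\gamma_i\|d_i\|^2+\alpha_i|b_i|)\big)$. For small $\delta$, this is summable by (B$_i$), (C$_i$) and (6).
- The error terms are summable by Hypothesis 1(d).

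By (17), $H_k$ is bounded below. Hence

$$\sum_k|H_{k+1}-H_k|<\infty.\tag{19}$$

Since $\sum_k\alpha_{j,k}|H_k|\le\sum_kP_k<\infty$ while $\sum_k\alpha_{j,k}=\infty$, the limit of $H_k$ is zero. The last inequality in (17) now gives (A$_j$). By (7) and (17), it follows that

$$x_i\to0\ \text{ and }\ b_i\to0\quad(i\le j),\qquad\quad R\lesssim X\lesssim T_j^\delta.\tag{20}$$

### Step 5: the multiplier of level $j$

Let $\hat w=(\hat s,\hat t)$ be the projection of $w^k$ on $\mathcal E_j$. By (4), (7), (13) and (20),

$$T_{j+1}\,R\,\|\hat w-w^k\|\lesssim T_j^{-c}.\tag{21}$$

For $i>j$ we have $\|y_i\|\lesssim T_i\lesssim T_{j+1}$, because $Z$ is bounded. Therefore

$$\Big|\Delta_k(\hat w)+\sum_{i\le j}\langle y_i,d_i\rangle\Big|\lesssim T_j^{-c}.\tag{22}$$

Also $\|\hat s-s^k\|_k^2\lesssim e_k+T_{j+1}\|\hat w-w^k\|^2\lesssim1$, and $\varepsilon_k\lesssim T_j^{-\sigma}$. For large $k$, (10) with $\tau=T_j^{-\sigma/2}$ gives $-\Delta_k(\hat w)\lesssim T_j^{-c}$.

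The terms with $i<j$ in (22) are $O(T_j^{-c})$, by (13), (20) and (B$_i$). It follows that

$$b_j+\langle z_j,d_j\rangle\lesssim T_j^{-c}.\tag{23}$$

By (17) and (20), $b_j^-\lesssim T_j^{-c}$, so $\langle z_j,d_j\rangle\lesssim T_j^{-c}$. Consequently

$$\|z_j^k\|^2-\|z_j^{k-1}\|^2\le2\gamma_{j,k}\langle z_j^k,d_j^k\rangle\lesssim\gamma_{j,k}T_{j,k}^{-c}.$$

Summing and using (6) gives $\zeta_j\lesssim T_j^{-c/2}$. Inserting this in (23) gives $b_j\lesssim T_j^{-c/2}$, which proves (B$_j$). Returning to (22), we also obtain

$$\Delta_k(\hat w)\lesssim T_j^{-c}.\tag{24}$$

### Step 6: the energy of level $j$

Fix a large $T$ and a number $\eta\in(0,1)$. The constants in this step depend on neither. Let $I=\{n:T\le T_{j,n}<2T\}$, and note that $\sum_{n\in I}\alpha_{j,n}\le2$. Split $I$ into $O(1/\eta)$ intervals on which $\lfloor T_{j,n}/(\eta T)\rfloor$ is constant.

For one such interval $\{l,\dots,k\}$, put

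$$J=\{l+1,\dots,k\},\qquad A=\sum_{n=l}^{k-1}\alpha_{j,n},\qquad V=\sum_{n=l}^{k-1}|H_{n+1}-H_n|.$$

Then $\sum_{n\in J}\alpha_{j,n}\le\eta$. We claim that

$$\sum_{n=l}^k\gamma_{j,n}\|d_j^n\|^2\lesssim T^{-c}+\eta(A+V).\tag{25}$$

*Reduction to a variance.* By (B$_j$), $\|z_j^n\|\lesssim T^{1/2-c}$ for all $n\le k$. By (20), $\|d_j^n\|\lesssim T^{-1/2}$ on $I$. The term $n=l$ in (25) is therefore $\|z_j^l-z_j^{l-1}\|\,\|d_j^l\|\lesssim T^{-c}$, and we may assume $J\ne\emptyset$.

Let $\mu$ be the mean of the $d_j^n$, $n\in J$, with weights $\gamma_{j,n}$. Then

$$\sum_{n\in J}\gamma_{j,n}\|\mu\|^2=\|z_j^k-z_j^l\|\,\|\mu\|\lesssim T^{-c}.$$

The mean minimizes the weighted sum of squared deviations. So for every vector $\hat s$,

$$\sum_{n\in J}\gamma_{j,n}\|d_j^n\|^2\lesssim T^{-c}+\sum_{n\in J}\|s^n-\hat s\|_n^2.\tag{26}$$

*Choice of $\hat s$.* Let $\hat w=(\hat s,\hat t)$ now be the projection of $w^l$ on $\mathcal E_{j-1}$. Since $\bar w\in\mathcal E_{j-1}$, both $\|\hat s\|$ and $\|s^l\|$ are $O(R)$, with $R$ taken at index $l$. Estimates (21) and (24) at level $j-1$ give

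$$\Delta_l(\hat w)\lesssim T^{-c},\qquad\big|\|\hat s_i\|^2-\|s_i^l\|^2\big|\lesssim T^{-1-c}\quad(i\ge j).\tag{27}$$

If $j=1$, then $\hat w=w^l$ and (27) is trivial. Summing (11) over $J$ with $w=\hat w$ gives

$$\sum_{n\in J}\|s^n-\hat s\|_n^2=\sum_{n\in J}\big(\|\hat s\|_n^2-\|s^n\|_n^2\big)+2\Delta_l(\hat w)-2\Delta_k(\hat w)-2\sum_{n\in J}\Delta_{n-1}(w^n).$$

By (10), $-2\Delta_k(\hat w)\le4\varepsilon_k+\frac12\|s^k-\hat s\|_k^2$, and the left side absorbs the last term. Moreover $\sum_{n\ge l}\varepsilon_n\lesssim T^{-\sigma}$ and $\sum_ne_n<\infty$. So (10) with $\tau=T^{-\sigma/2}$ gives $-\sum_{n\in J}\Delta_{n-1}(w^n)\lesssim T^{-\sigma/2}$. Hence

$$\frac12\sum_{n\in J}\|s^n-\hat s\|_n^2\le MT^{-c}+\sum_{n\in J}\big(\|\hat s\|_n^2-\|s^n\|_n^2\big).\tag{28}$$

*Comparison with $H$.* Let $n\in J$. For $i<j$ we have $\hat s_i=\bar s_i$. For $i\ge j$ we have $\gamma_{i,n}\lesssim\alpha_{j,n}T$ by (7). Thus (27) gives

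$$\|\hat s\|_n^2-\|s^n\|_n^2\le\alpha_{j,n}\Big(\sum_{i\ge j}W_{i,n}\,g_i^l-H_n+MT^{-c}\Big).$$

For $i\ge j$, (7), (18) and $A\le2$ give $|W_{i,n}-W_{i,l}|\lesssim A\,W_{i,l}$. Also $\sum_iW_{i,l}|g_i^l|\le P_l/\alpha_{j,l}\lesssim1$. Replacing $W_{i,n}$ by $W_{i,l}$ in the sum therefore costs $O(A)$.

For $i<j$, (7) and (B$_i$) give

$$-W_{i,l}\,g_i^l\le2\,\frac{\alpha_{i,l}}{\alpha_{j,l}}\,|b_{i,l}|\lesssim T^{-c}.$$

Adding these terms completes the sum to $H_l$ at a cost of $O(T^{-c})$. Since $H_l-H_n\le V$, we obtain

$$\|\hat s\|_n^2-\|s^n\|_n^2\lesssim\alpha_{j,n}\,(V+A+T^{-c}).$$

Summing over $J$ and using (26) and (28) proves (25).

*Summation.* Over the $O(1/\eta)$ intervals, the quantities $A$ add up to at most $2$, and the quantities $V$ have a bounded sum by (19). Thus

$$\sum_{n\in I}\gamma_{j,n}\|d_j^n\|^2\lesssim T^{-c}/\eta+\eta .$$

Choose $\eta=T^{-c/2}$ and let $T$ run over the large powers of $2$. This proves (C$_j$) with exponent $c/4$ and completes the induction.

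### Conclusion

At level $m$, (20) says that $x_j\to0$ and $b_j\to0$ for every $j$. This gives (5), because $\operatorname{dist}(C_j(u^k),\mathcal K_j)\le\|s_j^k\|$ and $T_jg_j=x_j^2+2b_j$.

Since $Z$ is bounded, (13) gives $\langle y^k,d^k\rangle\to0$. By (10), $-\Delta_k(\bar w)\le\varepsilon_k+e_k/2\to0$. So (14) yields $\limsup_kf(u^k)\le f^*$, and $(u^k)$ is bounded by (S2).

Any weak cluster point $u$ satisfies $(u,\bar s)\in\mathcal G$ and $f(u)\le f^*$, so it solves (2). Every subsequence has such a cluster point, so weak lower semicontinuity gives $f(u^k)\to f^*$.

In finite dimension, weakly convergent subsequences converge in norm. The same is true if $f$ is strongly convex: along a subsequence with weak limit $u$,

$$\|u^k-u\|^2\lesssim\tfrac12\big(f(u^k)+f(u)\big)-f\big(\tfrac12(u^k+u)\big),$$

and the right side tends to zero by weak lower semicontinuity. In both cases the distance to the solution set tends to zero.

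Finally, suppose that (4) holds for $j=m$. Then Step 5 applies at level $m$ with $T_{m+1}=1$, and gives $|\langle y^k,d^k\rangle|\lesssim T_m^{-c}$. Using (14), and (10) with $\tau=T_m^{-\sigma/2}$, we get $f(u^k)-f^*\lesssim T_m^{-c}$. Since $\mathcal E_m=\{\bar s\}\times[f^*,\infty)$, (21) gives $f^*-f(u^k)\lesssim T_m^{-c}$. ∎

## APPENDIX II. ADDITIONAL DETAILS ON THE TOY EXAMPLES

We relabel the two nonvoid levels as $1$ and $2$. They have $\mathcal K_1=\mathcal K_2=(-\infty,0]$, so $y_i^k=(y_i^{k-1}+\gamma_{i,k}C_i(u^k))^+$. Inequality (10) requires no assumption on the schedule. With $\varepsilon_k=0$ and $\tau\to0$, it shows that $u^k=(p_k,v_k)$ minimizes $f+y_1^kC_1+y_2^kC_2$ over $\mathcal D$. We write $Y_k=y_1^k+p_k$.

### Proof of Proposition 6

*Solution and error bound.* In both cases $h\ge1$ wherever $p\le0$, and $h(0)=1$. So $\bar s=(0,1)$ and the only solution is $0$. Set $\theta=1$ in case (b).

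Let $(s,t)\in\mathcal E$ come from $u=(p,v)$. Replacing $p$ by $\min(p,0)$ does not increase $f$, and changes $h$ by at most $2|s_1|^\theta$. Hence $\operatorname{dist}((s,t),\mathcal E_1)\le|s_1|+2|s_1|^\theta$. Since $t\ge0=f^*$, we also have $\operatorname{dist}((s,t),\mathcal E_2)\le\|s-\bar s\|$. The latter bound holds at all later void levels, and the distance is zero at earlier void levels. This gives (4) with $\kappa=1$.

Now suppose that $u^k\to0$. Then $h(u^k)\to1$, so $y_2^k\sim T_{2,k}\to\infty$.

*Case (a).* Let $\psi(p,v)=p^\theta v^{1-\theta}$. For large $k$ the upper bounds defining $\mathcal D$ are inactive. Linearizing $f$ at $u^k$, we see that $u^k$ minimizes the convex function

$$Y_k\,p+v_k\,v-y_2^k\,\psi(p,v)$$

over $\mathbb R_+^2$. This function is positively homogeneous, so its minimum is zero. Evaluating it at $(1,1)$ gives $Y_k\ge y_2^k-1>0$. Evaluating it at $(1/Y_k,1)$ gives

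$$y_2^k\,\psi(1/Y_k,1)\le2,\tag{29}$$

that is, $y_2^k\le2Y_k^\theta$. Since the value at $u^k$ is zero,

$$Y_kp_k\le y_2^k\,p_k^\theta v_k^{1-\theta}\le2(Y_kp_k)^\theta v_k^{1-\theta},$$

and so $Y_kp_k\to0$. Therefore

$$(y_1^k)^2-(y_1^{k-1})^2\le2\gamma_{1,k}\,y_1^kp_k=o(\gamma_{1,k}).$$

Summing gives $Y_k=o(T_{1,k}^{1/2})$. Hence $T_{2,k}\sim y_2^k=o(T_{1,k}^{\theta/2})$.

*Case (b).* For large $k$ the point $u^k$ is interior to $\mathcal D$. Optimality says that

$$\xi=\big(1-Y_k/y_2^k,\ 1-v_k/y_2^k\big)$$

is a subgradient of $\|\cdot\|_q$ at $u^k$. With $q'=q/(q-1)$ we have $\|\xi\|_{q'}\le1$, so

$$|\xi_1|^{q'}\le1-(1-1/y_2^k)^{q'}\le q'/y_2^k .$$

In particular $\xi_1\to0$, and so $y_1^k\sim y_2^k$. The formula for the gradient of the norm gives $|p_k|^q=|\xi_1|^{q'}\|u^k\|_q^q$, which also holds if $u^k=0$. Thus $(y_1^k)^{1/q}|p_k|\to0$. By convexity,

$$(y_1^k)^{1+1/q}-(y_1^{k-1})^{1+1/q}\le2\,(y_1^k)^{1/q}\,\gamma_{1,k}|p_k|=o(\gamma_{1,k}).$$

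Summing gives $T_{2,k}\sim y_1^k=o\big(T_{1,k}^{q/(q+1)}\big)$. ∎

### Proof of Proposition 7

*Part (a).* Choose indices $k_n$ with $T_{2,k_n}\ge4^n$. Use the problem of Proposition 6(a) with $y^0=0$ and $h=1-\psi$, where now

$$\psi(p,v)=\sum_{n\ge1}2^{-n}\min\big(v,\ (1+T_{1,k_n})\,p\big).$$

This function is continuous, concave and positively homogeneous on $\mathbb R_+^2$, with $\psi(0,v)=0$ and $\psi(1,1)=1$. The only solution is again $0$, and $u^k\to0$ would imply (29) as before. But $Y_k\le1+T_{1,k}$, so $\psi(1/Y_{k_n},1)\ge2^{-n}$. Since $y_2^{k_n}\sim T_{2,k_n}\ge4^n$, this contradicts (29).

*Part (b).* On $[0,1]^2$, take $f=v-2\sqrt{pv}$, $C_1=p$ and $C_2=1-v$. The point $(0,1)$ is feasible. Start from $y^0=(1,0)$.

Let $k_0=0$ and $k_{n+1}=(k_n+1)^2$, and set $\gamma_{2,k}=1/k_{n+1}$ for $k_n<k\le k_{n+1}$. This sequence is nonincreasing and at most $1/k$. It is nonsummable because each block contributes at least $3/4$.

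Since $y_1^k\ge1$, minimizing the Lagrangian in $p$ gives $p_k=v_k/(y_1^k)^2$. It remains to minimize $v(1-\phi_k)$ over $[0,1]$, where $\phi_k=y_2^k+1/y_1^k$. We claim that $\phi_k=1$ for all $k$. This holds for $k=0$. Suppose $\phi_{k-1}=1$.

- If $\phi_k<1$, then $v_k=p_k=0$. Only $y_2$ increases, so $\phi_k>1$, a contradiction.
- If $\phi_k>1$, then $v_k=1$. Only $y_1$ increases, so $\phi_k<1$, a contradiction.

The claim gives

$$\gamma_{2,k}(1-v_k)=\frac1{y_1^{k-1}}-\frac1{y_1^k}\ge\frac{v_k}{(y_1^k)^4}.$$

Moreover $(y_1^k)^3-(y_1^{k-1})^3\le3(y_1^k)^2p_k\le3$. Hence $v_k\le\gamma_{2,k}(1+3k)^{4/3}$. At $k=k_n+1$ we have $\gamma_{2,k}=k^{-2}$, so $C_2(u^k)=1-v_k\to1$ along these indices. ∎
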